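# A Sharp Threshold for Covariate Swamping in Dirichlet Process Mixtures of Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many spurious covariates a Dirichlet process mixture of generalized linear models (DP-GLM) can tolerate. With $n$ observations and $d$ independent spurious covariates of law $Q$, the threshold is $d=\log n/I(Q)$, where $I(Q)$ is a version of Wyner's common information. Below the threshold, under a regularity condition on $Q$, the predictive distribution is consistent for every regression function of bounded variation. Above it, consistency fails on a dense open set of continuous regression functions. For Poisson responses, and for Gaussian responses of known variance, it fails whenever the truth is not a single generalized linear model. The failure occurs under every exchangeable prior on partitions, including the enriched Dirichlet process. We compute the threshold for correlated Gaussian, Gaussian mixture and compactly supported covariates.

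## 1 Introduction

This paper concerns nonparametric regression when most covariates are irrelevant. A response $Y$ depends on a covariate $X$, and we also record covariates $Z_1,\dots,Z_d$ that are independent of both.

The DP-GLM of Hannah, Blei and Powell (2009) fits a mixture to the joint distribution of all these variables. Each cluster has a simple model for the covariates and a generalized linear model (GLM) for the response. The same clusters must therefore describe the covariates and resolve the regression function. Hannah et al. observed that, as the dimension grows, the first task can swamp the second. They closed by asking when and how this can be avoided.

We show that swamping is a phase transition. Suppose each $Z_j$ has law $Q$. Write $Q$ as a mixture of the covariate kernels, and let $I(Q)$ be the least possible mutual information between $Z_j$ and its mixture component. The transition is at

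$$d\,I(Q)=\log n .$$

For example, suppose the spurious covariates are $d$ Gaussian pairs with correlation $0.8$ and the response is Poisson. If $n\ge 3.01^d$, the DP-GLM learns every log-mean function of bounded variation. If $n\le 2.99^d$, it learns no nonlinear one.

The reason is a competition for a limited resource. A partition of $n$ points carries at most $\log n$ nats per point. Making one spurious covariate look like a sample from the model uses $I(Q)$ nats per point. Above the threshold, a positive fraction of the covariates must remain badly fitted. Clusters that are narrow in $X$ could then have been used to fit $L$ more covariates, where $L$ grows as the clusters narrow. This would raise the log-likelihood by order $L$ per point, whereas a perfect fit of $(X,Y)$ is worth a bounded amount. The posterior therefore never resolves $X$ finely.

Section 2 discusses earlier work, and Section 3 gives background and defines $I(Q)$. Section 4 specifies the models. Section 5 states the theorems and computes the threshold in examples, and Section 6 lists what remains open. Proofs are in the Appendix.

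## 2 Related work

Regression through a joint Dirichlet process mixture goes back to Müller et al. (1996). Shahbaba and Neal (2009) combined diagonal Gaussian kernels with local logistic models, and Hannah et al. (2009) extended this to general GLMs. The asymptotic theory there, and in Norets and Pelenis (2012), keeps the dimension fixed.

Wade et al. (2014) studied swamping through predictive equations and examples, and proposed the enriched Dirichlet process as a remedy. Wade et al. (2023) survey the subject. Chandra et al. (2023) proved that the posterior partition of a Gaussian mixture degenerates when $n$ is fixed and the dimension tends to infinity, and conjectured that the effect appears quickly. Zhou et al. (2025) have a similar result for Bernoulli mixtures. We know of no earlier result that locates the failure of prediction when $n$ and $d$ grow together. The difficulty is particular to joint models: priors placed directly on conditional densities can adapt to irrelevant covariates (Norets and Pati, 2017), even when these outnumber the observations (Shen and Ghosal, 2016).

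The quantity $I(Q)$ comes from Wyner (1975), who found how many components a mixture needs in order to approximate a long product distribution. Our positive result combines his soft covering argument (see also Han and Verdú, 1993; Cuff, 2013) with the method of Schwartz (1965) and a sieve like that of Shen et al. (2013). Romanov et al. (2022) relate a different mixture problem, the estimation of centers, to channel capacity.

Wyner's converse does not give our negative result, because a mixture can misfit the covariates badly and still have the correct conditional distribution. We must show that the posterior rejects such mixtures. We do so by comparing the data with a copy in which a few covariates have been replaced. This is in the spirit of the cavity method for spin glasses (Aizenman et al., 2003).

## 3 Mathematical background

**Dirichlet Process Mixtures.** A draw from $\mathrm{DP}(\alpha\mathbb G_0)$ has independent atoms of law $\mathbb G_0$ and weights $V_l\prod_{m<l}(1-V_m)$, where the $V_l$ are independent $\mathrm{Beta}(1,\alpha)$ variables (Ferguson, 1973; Sethuraman, 1994). A sample of parameters from it is constant on the clusters of a random partition. Given the partition, the cluster values are independent draws from $\mathbb G_0$.

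**Generalized Linear Models.** We write $k(y\mid t,\tau)$ for the response density at linear predictor $t$. We treat three families:

- logistic, with $\mathbb P(Y=1)=1-\mathbb P(Y=0)=1/(1+e^{-t})$;
- Poisson, with mean $e^t$;
- Gaussian, with law $N(\tau t,\tau^2)$.

The scale $\tau$ plays no role in the first two.

**Mixture Information.** Fix $r\ge1$. For $\eta=(\mu_l,\sigma_l)_{l\le r}$, let $g_\eta$ be the density of $\prod_l N(\mu_l,\sigma_l^2)$. A *representation* of a law $Q$ on $\mathbb R^r$ with density $q$ is a probability measure $G$ such that $q=\int g_\eta\,G(d\eta)$. Define

$$I(G)=\int \mathrm{KL}(g_\eta,q)\,G(d\eta),\qquad I(Q)=\inf_G I(G),$$

with $I(Q)=\infty$ if there is no representation. We call $Q$ *regular* if the infimum is unchanged when restricted to representations whose scales $\sigma_l$ are bounded away from zero. Throughout, $1/0=\infty$ and $1/\infty=0$.

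## 4 The DP-GLM with spurious covariates

### 4.1 Model formulation

The data $D_n$ are $n$ independent copies of $(X,Z,Y)$, where $Z=(Z_1,\dots,Z_d)$ and $d=d_n$. We assume the following.

- $X$ has a density $p$ of bounded variation on $[0,1]$.
- Given $X=x$, the response has density $k_0(y\mid x)=k(y\mid t_0(x),\tau_0)$, with $t_0$ bounded and measurable.
- The $Z_j\in\mathbb R^r$ are independent of each other and of $(X,Y)$. Their common law $Q$ has a bounded density $q$, and $\mathbb E e^{c|Z_1|^2}<\infty$ for some $c>0$.

Write $f_0$ for the true joint density. The DP-GLM is

$$P\sim \mathrm{DP}(\alpha\mathbb G_0),\qquad \vartheta_i\mid P\sim P,\qquad (X_i,Z_i,Y_i)\mid\vartheta_i\sim f(\cdot\mid\vartheta_i),$$

where $\vartheta=(\theta,\eta_1,\dots,\eta_d,\beta,\tau)$ and

$$f(x,z,y\mid\vartheta)=\phi_\theta(x)\,\prod_{j=1}^d g_{\eta_j}(z_j)\;k\big(y\mid t_\vartheta(x,z),\tau\big),\qquad t_\vartheta(x,z)=\beta_0+\beta_1x+\beta_z^{\top}z .$$

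Here $\phi_\theta$ is the $N(\mu,\sigma^2)$ density for $\theta=(\mu,\sigma)$. The model thus uses the diagonal Gaussian kernel on all $1+rd$ scalar covariates.

Under $\mathbb G_0$ the following parameters are independent.

- Each scalar pair $(\mu,\sigma)$ has a fixed normal-inverse-gamma law $\nu$.
- The coefficients are centered normal. For a fixed $v>0$, the intercept has variance $v$, $\beta_1$ has variance at most $v$, and each entry of $\beta_z$ has variance at most $v/d$.
- For a Gaussian response, either $\tau=\tau_0$ is known or $\tau^2$ is inverse-gamma. The second choice is the conjugate base measure.

The factor $1/d$ keeps the prior variance of the linear predictor of order one. Section 5.3 removes it for Gaussian responses whose variance is bounded below. Slope variances may be zero, so ordinary Dirichlet process mixture regression is included.

### 4.2 Posterior prediction

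Let $H_n$ be the posterior law of $\vartheta_{n+1}$ given $D_n$. The predictive density is $f_n=\int f(\cdot\mid\vartheta)H_n(d\vartheta)$, and predictions use $f_n(y\mid x,z)$. With $\|\cdot\|$ denoting total variation distance, the risk is

$$\mathcal R_n=\mathbb E\,\big\|f_n(\cdot\mid X,Z)-k_0(\cdot\mid X)\big\| .$$

The expectation is over $D_n$ and a new pair $(X,Z)$. We call the model *consistent* if $\mathcal R_n\to0$. For a binary response, $\mathcal R_n$ is exactly the mean absolute error of the estimated mean function.

### 4.3 Other priors on the partition

Our negative results hold for a larger class. A *partition model* has the kernel above and an exchangeable prior on $\vartheta_1,\dots,\vartheta_{n+1}$ built from a random partition $\pi$. Given $\pi$:

1. the covariate parameters $(\theta,\eta_{1:d})$ are constant on clusters, and are independent draws from their base law across clusters;
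2. the response parameters are independent of the covariate parameters, and each $(\beta_i,\tau_i)$ has its base law.

The law of $\pi$ is otherwise arbitrary and may depend on $n$ and $d$. Clusters may share response parameters in any way. The class contains Dirichlet, Pitman–Yor and finite mixtures. It also contains the enriched Dirichlet process with base measure $\mathbb G_0$, under any prior on its concentration parameters that does not depend on the atoms.

## 5 The Swamping Threshold

### 5.1 Consistency and Inconsistency

**Theorem 5.1.** *Suppose $Q$ has a representation $G$ with scales bounded away from zero, and*
$$\limsup_n\, d/\log n<1/I(G).$$
*Then the DP-GLM is consistent for every $t_0$ of bounded variation.*

For the converse, put $u_0(x)=\mathbb P(Y>0\mid X=x)$. This is a strictly increasing function of $t_0(x)$, and it is the mean function in the logistic case. Let $\mathcal B_V$ be the set of functions on $[0,1]$ with total variation at most $V$.

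**Theorem 5.2.** *Suppose*
$$\liminf_n\, d/\log n>1/I(Q).$$
*Then every partition model has the following properties.*

*(i) If the response is Poisson, or Gaussian with known variance, then $\liminf_n\mathcal R_n>0$ unless $t_0(X)$ is almost surely an affine function of $X$.*

*(ii) For each of the response families and every $V\ge2$,*
$$\liminf_n\mathcal R_n\ \ge\ \inf_{u\in\mathcal B_V}\mathbb E|u(X)-u_0(X)|-\frac{C}{\sqrt{\log V}} .$$
*The constant $C$ does not depend on $V$ or on the partition prior. It depends on $t_0$ only through a bound on $\sup|t_0|$.*

For regular $Q$, the two theorems meet at $d=\log n/I(Q)$. Theorem 5.2 needs neither regularity nor an upper bound on $d$. Also, $I(Q)>0$ unless $q$ is itself one of the kernels $g_\eta$ (see Appendix A-3). So every other $Q$ causes failure at logarithmic dimension.

By part (ii) and Helly's theorem, any uniformly bounded set of functions $t_0$ at which the model is consistent is totally bounded in $L^1(p)$. No ball of $C[0,1]$ has this property. Hence the model is inconsistent on a dense open subset of $C[0,1]$.

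The failure can be nearly complete. Take $X$ uniform and a binary response with mean $\frac12+\frac14\sin(2\pi\omega x)$, for an integer $\omega\ge4$. Comparing $u$ with a constant on each period shows that the infimum in (ii) is at least $1/(2\pi)-V/\omega$. The choice $V=\sqrt\omega$ gives

$$\liminf_n\mathcal R_n\ge\frac1{2\pi}-\frac{C}{\sqrt{\log\omega}} .$$

Ignoring the data and predicting $\frac12$ has error $1/(2\pi)$. Below the threshold, the error tends to zero for every $\omega$.

### 5.2 Threshold Examples

If $\mathsf h(Q)$ denotes differential entropy, then

$$I(G)=\mathsf h(Q)-\tfrac12\,\mathbb E_G\sum_{l\le r}\log(2\pi e\sigma_l^2).\tag{1}$$

**Correlated Gaussian Covariates.** Let $Q=N(0,\Sigma)$. In any representation, $\Delta=\mathbb E_G\,\mathrm{diag}(\sigma_l^2)$ satisfies $\Delta\preceq\Sigma$. Equation (1) and Jensen's inequality give the lower bound in

$$I(Q)=\min\Big\{\tfrac12\log\frac{\det\Sigma}{\det\Delta}:\ \Delta\text{ diagonal},\ 0\prec\Delta\preceq\Sigma\Big\}.$$

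It is attained by fixed variances $\Delta$ and means drawn from $N(0,\Sigma-\Delta)$, so $Q$ is regular. For a standardized pair with correlation $\varrho$, the constraint gives $(1-\Delta_{11})(1-\Delta_{22})\ge\varrho^2$. By the Cauchy–Schwarz inequality the optimum is $\Delta_{11}=\Delta_{22}=1-|\varrho|$, and

$$I(Q)=\tfrac12\log\frac{1+|\varrho|}{1-|\varrho|}.$$

This is Wyner's common information of the pair (Xu et al., 2016). It equals $\log3$ at $\varrho=0.8$.

**Gaussian Mixture Covariates.** Let $Q$ be a finite mixture of normal laws on $\mathbb R$ with common variance $s^2$. Since $\mathbb Ee^{cZ_1^2}<\infty$ for $c<1/(2s^2)$, every representation has $\sigma\le s$ almost surely. By (1), the given representation is optimal. Thus $Q$ is regular, and $I(Q)$ is the mutual information between $Z_1$ and its component label. For two equally likely, well separated modes, the threshold is close to $\log_2n$.

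**Compactly Supported Covariates.** Such a $Q$ has no representation, so $I(Q)=\infty$. Theorem 5.2 applies as soon as $d\ge\epsilon\log n$ for some $\epsilon>0$. This includes the uniform design on a cube.

### 5.3 The Role of the Slopes

Hannah et al. found that local slopes make the DP-GLM more resistant to spurious covariates than an ordinary mixture. Both models are covered above, so this advantage does not move the threshold. Nor is the threshold a product of our scaling of the slope prior.

**Theorem 5.3.** *Consider the DP-GLM with a Gaussian response. Let $\tau$ be known, or let its prior be truncated to $[\tau_1,\infty)$ with $0<\tau_1<\tau_0$. Then Theorems 5.1 and 5.2 hold for this model whenever all slope variances are at most $v$.*

## 6 Conclusions and Future Work

For regular $Q$, the DP-GLM needs a sample size exponential in the number of spurious covariates, with exponent $I(Q)$. No choice of partition prior lowers this exponent, and neither does sharing response parameters between clusters. A remedy must change the covariate model itself, or drop its likelihood as conditional models do.

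Several questions remain. For logistic responses and for cluster-specific Gaussian variances, we proved failure on a dense open set but not at every nonlinear truth. For unbounded responses, our results concern the predictive distribution and do not control its mean. We have not treated the critical case $dI(Q)\sim\log n$, categorical covariates, or full covariance matrices.

## Appendix

Unnumbered constants $c,C>0$ may change from line to line. We write $[n]=\{1,\dots,n\}$, and $\Pi$ denotes the prior.

### A-1 Two Inequalities

**Lemma A-1.** *If $f,f'$ are densities with $\|f-f'\|\le\epsilon$, then*
$$\mathrm{KL}(f,f')\le2\epsilon+\Big(2\epsilon\int f\log_+^2(f/f')\Big)^{1/2}.$$

*Proof.* Where $f'<f\le2f'$, we have $f\log(f/f')\le2(f-f')$. The set where $f>2f'$ has $f$-probability at most $2\epsilon$. Apply the Cauchy–Schwarz inequality on that set. ∎

It follows that finite mixtures $\tilde q$ of the $g_\eta$ can make $\mathrm{KL}(q,\tilde q)$ arbitrarily small. Indeed, take a finite mixture within $\epsilon$ of $q$ in total variation, and mix it with a standard normal density of weight $\epsilon$. Then $\|q-\tilde q\|\le2\epsilon$ and $\log_+(q/\tilde q)\le C+\log(1/\epsilon)+|z|^2$.

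For any density $f$ on a space of fixed dimension, Hölder's inequality gives

$$\int f^{1-\lambda}\le\Big(\int(1+|z|^2)f\Big)^{1-\lambda}\Big(\int(1+|z|^2)^{1-1/\lambda}\Big)^{\lambda}.\tag{A-1}$$

The last factor is finite for small $\lambda>0$. Since $q$ is bounded and sub-Gaussian, the function

$$\kappa(z)=1+|z|^2+|\log q(z)|$$

therefore has an exponential moment under $Q$.

**Lemma A-2.** *Let $\Phi$ be a function of at most $nL$ independent variables of law $Q$, where $L\ge1$. Suppose that changing one variable from $z$ to $z'$ changes $\Phi$ by at most $C_0\{\kappa(z)+\kappa(z')\}$. Then*
$$\mathbb P\big(|\Phi-\mathbb E\Phi|>Cn\sqrt L\big)\le2e^{-n},$$
*where $C$ depends only on $C_0$ and $Q$.*

*Proof.* The Doob martingale difference for a variable $z$ is at most $C_0\{\kappa(z)+\mathbb E\kappa\}$ in absolute value. Its conditional moment generating function is thus at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Apply Chernoff's bound with $\lambda=\pm c/\sqrt L$. ∎

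### A-2 Proof of Theorem 5.1

The hypothesis gives $d=O(\log n)$. Choose $a>0$ with $\limsup dI(G)/\log n<1-6a$. Put $h=n^{-a}$ and $N=\lceil n^{1-3a}\rceil$.

**Step 1: approximation with $N$ atoms.** Draw an atom $\vartheta$ by taking $\mu\sim p$ and $\eta_1,\dots,\eta_d\sim G$ independently. Set $\sigma=h$, $\beta_0=t_0(\mu)$, $\tau=\tau_0$, and all slopes to zero. The mean $\bar f$ of $f(\cdot\mid\vartheta)$ is $f_0$ convolved in $x$ with $N(0,h^2)$. Since $p$ and $t_0$ have bounded variation, $\|\bar f-f_0\|\le Ch$.

Draw $O$ from $f(\cdot\mid\vartheta)$ and let $\iota=\log\{f(O\mid\vartheta)/\bar f(O)\}$. This is a sum of independent terms: $\iota_0$ for $(x,y)$, and $\iota_1,\dots,\iota_d$, each of mean $I(G)$.

The kernel for $(x,y)$ is bounded by $C/h$, and the $g_{\eta_j}$ are uniformly bounded. By (A-1), for small $\lambda>0$,

$$\mathbb Ee^{\lambda\iota_0}\le Ch^{-\lambda},\qquad \mathbb Ee^{\lambda\iota_1}<\infty .$$

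As $\lambda\downarrow0$, $\lambda^{-1}\log\mathbb Ee^{\lambda\iota_1}\to I(G)$. We can therefore fix $\lambda$ so that $\mathbb Ee^{\lambda\iota}\le Cn^{\lambda(1-5a)}$ for large $n$. Hence

$$\mathbb P(e^\iota>n^{1-4a})\le Cn^{-\lambda a}.$$

Let $f^*$ be the average of the kernels of $N$ independent atoms. Split each kernel according to whether it exceeds $n^{1-4a}\bar f$. The average of the lower parts has pointwise variance at most $n^{1-4a}\bar f^2/N$. The upper parts have expected mass at most $Cn^{-\lambda a}$. Thus

$$\mathbb E\|f^*-\bar f\|\le n^{-a/2}+Cn^{-\lambda a}.$$

Since $Q$ is sub-Gaussian, the scales under $G$ are bounded above. By Jensen's inequality, the means under $G$ are sub-Gaussian. We can therefore fix $N$ atoms with $\|f^*-f_0\|\le n^{-c}$ and with all means bounded by $\log n$ in absolute value.

**Step 2: prior mass.** Add a reference atom with zero means, unit scales, $\beta=0$ and $\tau=\tau_0$. Let $\mathcal A$ be the event that, for every $l\le N+1$,

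- the $l$th atom of $P$ is within $n^{-2}$ of the $l$th chosen atom in every coordinate, and
- $|V_l-1/(N+2-l)|\le n^{-3}$.

The target values of the $V_l$ give equal weights. The negative log prior probability is $O(h^{-2})$ for each $\theta$, and $O(\log^2n)$ for each other scalar parameter. So

$$-\log\Pi(\mathcal A)\le CN\{h^{-2}+(d+1)\log^2n\}\le Cn^{1-a}.$$

Write $f_P=\int f(\cdot\mid\vartheta)P(d\vartheta)$. On $\mathcal A$ we have $\|f_P-f_0\|\le n^{-c}$, after decreasing $c$. The perturbed reference atom has weight at least $1/n$, so $\log_+(f_0/f_P)$ has $L^2(f_0)$ norm $O(d+\log n)$. Lemma A-1 gives $\mathrm{KL}(f_0,f_P)\le n^{-c}$ on $\mathcal A$.

Let $\mathcal E_n=\int\prod_i(f_P/f_0)(X_i,Z_i,Y_i)\,\Pi(dP)$. Jensen's inequality gives $\mathbb E\log(1/\mathcal E_n)\le n^{1-2a'}$ for some $a'\in(0,1/2)$. Also $\mathbb E\log_+\mathcal E_n\le1$. By Markov's inequality,

$$\mathbb P\{\mathcal E_n\ge\exp(-n^{1-a'})\}\to1.\tag{A-2}$$

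**Step 3: tests.** Fix $\epsilon>0$ and put $K=\lceil n/\log^3n\rceil$. Parametrize atoms by the pairs $(\mu/\sigma,\log\sigma)$, together with $\beta$ and $\log\tau$. Let $\mathcal S$ be the event that the first $K$ atoms have all these coordinates in $[-n,n]$, and that the remaining atoms have total weight at most $\epsilon$. Then

$$\Pi(\mathcal S^c)\le CK(d+1)e^{-cn}+\epsilon^{-1}\{\alpha/(1+\alpha)\}^K\le e^{-cK}$$

for large $n$.

Let $\Omega$ be the set of observations with all coordinates in $[-n,n]$. Its $f_0$-probability tends to one. On the stated parameter range, the kernel is $n^C$-Lipschitz as a map into $L^1(\Omega)$. To see this, note that a normal density has derivatives in $\mu/\sigma$ and $\log\sigma$ with $L^1$ norms at most $1$ and $2+|\mu/\sigma|$. Also, the derivative of $k$ in $t$ has $L^1$ norm at most $2n+1$ on $\{|y|\le n\}$.

Discretizing atoms and weights therefore covers $\{f_P:P\in\mathcal S\}$ by

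$$\exp\{CK(d+1)\log n\}=e^{o(n)}$$

sets of $L^1(\Omega)$ diameter at most $6\epsilon$. Suppose one of these sets contains an $f$ with $\int_\Omega|f-f_0|>16\epsilon$. Then some subset of $\Omega$ has probabilities under $f$ and $f_0$ that differ by more than $8\epsilon$. They differ by more than $2\epsilon$ for every other member of the covering set.

Reject $f_0$ if, for any such subset, the empirical frequency is more than $\epsilon$ from its $f_0$-probability. By Hoeffding's inequality, the type I error tends to zero and the type II error is at most $2e^{-2n\epsilon^2}$. With (A-2), this gives

$$\mathbb E\,\Pi\Big(\int_\Omega|f_P-f_0|>16\epsilon\ \Big|\ D_n\Big)\le o(1)+e^{n^{1-a'}}\big(2e^{-2n\epsilon^2}+e^{-cK}\big)\to0 .$$

Now $\|f_P-f_0\|\le\int_\Omega|f_P-f_0|+f_0(\Omega^c)$, and $f_n$ is the posterior mean of $f_P$. Hence $\mathbb E\|f_n-f_0\|\to0$. The triangle inequality gives $\mathcal R_n\le2\,\mathbb E\|f_n-f_0\|$, which completes the proof. ∎

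### A-3 No Partition Fits All the Covariates

From now on we assume the hypothesis of Theorem 5.2, so $d\to\infty$. The proof of that theorem has three parts.

1. Every partition fits a positive fraction of the spurious covariates badly (this section).
2. Consequently, the posterior avoids kernels that are narrow in $X$ (Section A-4).
3. Mixtures of the remaining kernels cannot predict consistently (Section A-5).

Let $q_\nu=\int g_\eta\,\nu^{\otimes r}(d\eta)$, which is a product of Student densities. We begin with a dual description of $I(Q)$.

**Lemma A-3.** *If $R<I(Q)$, there are bounded continuous functions $\psi,h_1,\dots,h_N$ with $\int\psi\,dQ=0$ and $\int e^{h_l}dQ=1$ such that*
$$\max_{l\le N}\int(h_l-\psi)\,g\ \ge R$$
*for $g=q_\nu$ and for every $g=g_\eta$.*

*Proof.* Work on the compact space $E=\mathbb R^r\cup\{\infty\}$. Let $\mathcal K$ be the weak closure of $\{g_\eta\}\cup\{q_\nu\}$ among probability measures on $E$. It is compact. Each added limit is either a degenerate Gaussian or the point mass at $\infty$, so it has infinite divergence from $Q$.

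Let $\mathcal M$ be the compact, possibly empty, set of probability measures on $\mathcal K$ with barycenter $Q$. No member of $\mathcal M$ has an atom at $q_\nu$, because $Q$ is sub-Gaussian. Therefore

$$I(Q)=\inf_{G\in\mathcal M}\int\mathrm{KL}(g,Q)\,G(dg).\tag{A-3}$$

The Donsker–Varadhan formula states that $\mathrm{KL}(g,Q)$ is the supremum of $\int h\,dg$ over $h\in C(E)$ with $\int e^hdQ=1$. Take a dense sequence $h_1,h_2,\dots$ in this set. The continuous functions $F_N(g)=\max_{l\le N}\int h_l\,dg$ increase to $\mathrm{KL}(g,Q)$.

The compact sets $\{G\in\mathcal M:\int F_N\,dG\le R\}$ decrease with $N$. By (A-3) and monotone convergence, their intersection is empty. So one of them is empty. For that $N$,

$$\min_G\ \sup_\psi\int\Big(F_N(g)-\int\psi\,dg\Big)G(dg)>R.$$

Here $G$ ranges over all probability measures on $\mathcal K$, and $\psi$ over functions in $C(E)$ with $Q$-mean zero. The supremum is infinite when $G\notin\mathcal M$.

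The expression is continuous and affine in each argument, and $G$ ranges over a compact convex set. The minimax theorem (Sion, 1958) therefore lets us exchange the minimum and the supremum. This produces $\psi$. ∎

By lower semicontinuity, the infimum in (A-3) is attained when it is finite. In particular, $I(Q)=0$ only if $q$ is one of the $g_\eta$.

For a partition $\rho$ of a finite set $S$, and $z\in(\mathbb R^r)^S$, define the marginal likelihood ratio

$$M(z\mid\rho)=\prod_{B\in\rho}\int\prod_{i\in B}\frac{g_\eta(z_i)}{q(z_i)}\,\nu^{\otimes r}(d\eta).$$

We call $Z_{S,j}=(Z_{ij})_{i\in S}$ a *column*.

**Lemma A-4.** *There are constants $\delta,c_0>0$, and a set $A_\rho\subset(\mathbb R^r)^S$ for each $S$ and $\rho$, with the following properties.*

*(i) $\mathbb E\big[M(Z_{S,1}\mid\rho)\mathbf 1\{Z_{S,1}\in A_\rho\}\big]\le e^{-\delta|S|}$.*

*(ii) Fix $\epsilon>0$. With probability tending to one, for every $S\subset[n]$ with $|S|\ge\epsilon n$ and every partition $\rho$ of $S$, at least $c_0d$ of the columns $Z_{S,j}$ lie in $A_\rho$.*

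*Proof.* Choose $R,\gamma>0$ and $a\in(0,1)$ such that $R+4\gamma<I(Q)$ and $aRd\ge\log n$ for large $n$. Apply Lemma A-3 at level $R+4\gamma$, and number the functions so that $h_1$ works for $q_\nu$. Let $H$ bound $|\psi|$ and all the $|h_l|$. Choose $m_0\ge1$ with $\log N\le\gamma m_0$. With $m=|S|$, put

$$T_\rho(z)=\sum_{\substack{B\in\rho\\|B|>m_0}}\max_l\sum_{i\in B}h_l(z_i)+\sum_{\substack{B\in\rho\\|B|\le m_0}}\sum_{i\in B}h_1(z_i),$$

$$A_\rho=\Big\{z:\ T_\rho(z)-\sum_{i\in S}\psi(z_i)\le(R+3\gamma)m\Big\}.$$

The expectation in (i) is at most the probability of $A_\rho$ when the column is generated by the model given $\rho$. Under the model, condition on the parameters of the clusters larger than $m_0$. Choose for each such cluster an index $l$ supplied by Lemma A-3.

Then $T_\rho-\sum\psi$ is bounded below by a sum of independent terms. There is one term for each point of a large cluster, bounded by $2H$. There is one term for each small cluster $B$, bounded by $2H|B|$. Each point of a small cluster has marginal law $q_\nu$, so the total mean is at least $(R+4\gamma)m$. Hoeffding's inequality gives (i) with $\delta=\gamma^2/(8H^2m_0)$.

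For (ii), note that a column outside $A_\rho$ satisfies

$$T_\rho>(R+2\gamma)m\qquad\text{or}\qquad\sum_{i\in S}\psi(z_i)<-\gamma m .$$

Under $Q$ we have $\mathbb Ee^{T_\rho}\le N^{m/m_0}\le e^{\gamma m}$. The first event thus has probability at most $e^{-(R+\gamma)m}$. A set $S$ has at most $n^m$ partitions. So the probability that, for some partition of $S$, the first event occurs in at least $ad$ columns is at most

$$n^m\,2^d\,e^{-(R+\gamma)mad}\le2^de^{-\gamma a\epsilon nd}.$$

The second event does not depend on $\rho$ and has probability at most $e^{-cm}$. It occurs in at least $(1-a)d/2$ columns with probability at most $2^de^{-c\epsilon nd}$. Both bounds still tend to zero after summing over the $2^n$ sets $S$. Take $c_0=(1-a)/2$. ∎

### A-4 The Posterior Avoids Narrow Kernels

Call $\theta=(\mu,\sigma)$ *$\Lambda$-flat* if $|x-\mu|/\sigma^2\le\Lambda$ for all $x\in[0,1]$. Equivalently, $\log\phi_\theta$ is $\Lambda$-Lipschitz on $[0,1]$.

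**Theorem A-5.** *For every partition model and every $\Lambda\ge2$,*
$$\limsup_n\ \mathbb E\,\Pi(\theta_1\text{ is not }\Lambda\text{-flat}\mid D_n)\le C/\sqrt{\log\Lambda},$$
*with $C$ as described in Theorem 5.2.*

*Proof.* Fix an integer $L\ge1$. Put

$$s=e^{-C_1L},\qquad\epsilon=C_2/\sqrt L,$$

where $C_1\ge1$ and $C_2$ are chosen below. No constant in the proof depends on $L$. It suffices to prove the bound $3\epsilon$ for $\Lambda=2/s^2$.

We divide the parameters that are not flat into three classes. For each class, we show that the expected posterior probability of its containing at least $\epsilon n$ of the $\theta_i$ tends to zero. Exchangeability then gives the result.

**Step 1: the normalizing constant.** Let $\xi$ consist of $\pi$ and all the $(\theta_i,\beta_i,\tau_i)$. After integrating out the $\eta$'s, the posterior is proportional to $W(\pi)U(\xi)\,\Pi(d\xi)$, where

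$$W(\pi)=\prod_{j=1}^dM(Z_{[n],j}\mid\pi),\qquad U(\xi)=\prod_{i=1}^n\frac{\phi_{\theta_i}(X_i)}{p(X_i)}\,\frac{k(Y_i\mid t_{\vartheta_i}(X_i,Z_i),\tau_i)}{k_0(Y_i\mid X_i)} .$$

Put $\bar W=\sum_\pi\Pi(\pi)W(\pi)$.

Under the prior given $\pi$, the $i$th linear predictor is centered normal with variance at most $2v+v|Z_i|^2/d$. The quantities $|\log\sigma|$, $(1+\mu^2)/\sigma^2$, $|\log\tau|$ and $\tau^{-2}$ have finite prior means. By Jensen's inequality, for every $\pi$ and each response family,

$$\log\int U(\xi)\,\Pi(d\xi\mid\pi)\ge-C\sum_{i=1}^n\big(1+Y_i^2+e^{v|Z_i|^2/(2d)}\big).$$

The summands are independent. Their second moments are bounded uniformly for large $d$, because $Q$ is sub-Gaussian. Hence, with probability tending to one,

$$\int WU\,d\Pi\ge e^{-Cn}\,\bar W.\tag{A-4}$$

**Step 2: distant kernels.** The first class consists of the parameters with $\sigma>s$ that are not flat. For these, $|x-\mu|/\sigma>\Lambda\sigma-1/\sigma>1/s$ on all of $[0,1]$. Chebyshev's inequality gives $\int_0^1\phi_\theta\le s^2$.

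If at least $\epsilon n$ of the $\theta_i$ are in this class, then $\mathbb E[U(\xi)\mid Z_1,\dots,Z_n]\le s^{2\epsilon n}$. By Markov's inequality and (A-4), with probability tending to one, the posterior mass of such $\xi$ is at most $\exp(Cn-2C_2n\sqrt L)$. This tends to zero if $C_2$ is large.

**Step 3: encoding $L$ covariates in $X$.** It remains to treat $\sigma\le s$. Take $\delta$ from Lemma A-4. Choose a finite mixture $\tilde q=\sum_{a=1}^Kw_ag_a$ of kernels with $\mathrm{KL}(q,\tilde q)\le\delta/4$. Optimize its weights and discard those that are zero. The first-order conditions are $\int qg_a/\tilde q=1$. Therefore

$$q_a=qg_a/\tilde q$$

is a density for each $a$, and $\sum_aw_aq_a=q$.

Fix $\gamma>0$ so small that

$$\zeta(z)=\log\{q(z)/\tilde q(z)\}+\gamma(1+|z|^2)$$

has $Q$-mean at most $\delta/2$. Around the parameter of each $g_a$, take a compact ball on which $|\log g_\eta(z)-\log g_a(z)|\le\gamma(1+|z|^2)$ for all $z$. Let $c_1>0$ be the least prior mass of these balls. Define $M^\flat\le M$ by restricting every integral in $M$ to their union. For every cluster $B$ and every $a$,

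$$\prod_{i\in B}\frac{g_a(z_i)}{\tilde q(z_i)}\le c_1^{-1}\,M^\flat(z_B\mid\{B\})\,\exp\sum_{i\in B}\zeta(z_i).\tag{A-5}$$

Divide the circle $\mathbb R/\mathbb Z$ into arcs, one of length $\prod_jw_{a_j}$ for each label $(a_1,\dots,a_L)\in[K]^L$. Let $w_*=\min_aw_a$, and let $F$ be the distribution function of $X$. Define two label maps by sending $x$ to the label of the arc containing $F(x)$, or of the arc containing $F(x)+w_*^L/2$. Under either map, the label of $X$ has independent coordinates of law $(w_a)$.

The endpoints of the two systems of arcs are at least $w_*^L/2$ apart. Put $\ell=w_*^L/(5\sup p)$. For every $\mu$, at least one of the two maps is then constant on $[\mu-\ell,\mu+\ell]$. Split the parameters with $\sigma\le s$ into two classes according to the first map with this property. Fix one class $\Theta$, and write its map as $(a_j(x))_j$.

Choose $C_3$ with $\log\{g_a(z)/g_{a'}(z)\}\le C_3(1+|z|^2)$ for all $a,a',z$. Since $\nu(\sigma\le s)\le Cs^2$, we can choose $C_1$, independently of $L$, so that

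$$\nu(\sigma\le s)\le c_1^L,\qquad\chi:=s^2/\ell^2\le\exp\Big\{-C_3L\int(1+|z|^2)\,dQ\Big\}.\tag{A-6}$$

**Step 4: replacing $L$ columns.** Fix $J\subset[d]$ with $|J|=L$, and index the label coordinates by $J$. Let $S(\xi)=\{i:\theta_i\in\Theta\}$, which is a union of clusters. For a fixed $S$ with $|S|\ge\epsilon n$, write $\pi_S$ for the restriction of $\pi$ to $S$, and define

$$N_S=\int\mathbf 1\big\{S(\xi)=S,\ Z_{S,j}\in A_{\pi_S}\text{ for all }j\in J\big\}\,W(\pi)U(\xi)\,\Pi(d\xi).$$

If $S$ is a union of clusters of $\pi$, then

$$W(\pi)=W_0(\pi)\prod_{j\in J}M(Z_{S,j}\mid\pi_S),$$

where $W_0$ involves only the entries $Z_{ij}$ with $(i,j)\notin S\times J$.

Given the data, draw auxiliary variables $Z'_{ij}\sim q_{a_j(X_i)}$ independently for $(i,j)\in S\times J$. Unconditionally, these are independent with law $Q$, and they are independent of all the $Z_{ij}$.

Let $\mathcal F$ be generated by $Z'$ and the entries $Z_{ij}$ outside $S\times J$. Given $\mathcal F$, the $X_i$ and the entries of $Z_{S\times J}$ are all independent. Only the $X_i$ with $i\in S$ have changed in law. Their densities are now

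$$p(x)\prod_{j\in J}\frac{g_{a_j(x)}}{\tilde q}(Z'_{ij}).$$

We bound $\mathbb E[N_S\mid\mathcal F]$ by integrating in turn.

- Integrating the $Y_i$ removes the response factors from $U$.
- By Lemma A-4(i), integrating $Z_{S\times J}$ gives a factor of at most $e^{-\delta L|S|}$.
- Each $X_i$ with $i\notin S$ gives a factor of at most one.

Now take $i\in S$ with $\theta_i=(\mu,\sigma)\in\Theta$. The kernel has mass at most $\chi$ outside $[\mu-\ell,\mu+\ell]$, so

$$\mathbb E\Big[\frac{\phi_{\theta_i}(X_i)}{p(X_i)}\,\Big|\,\mathcal F\Big]\le(1+\chi e^{\Gamma_i})\prod_{j\in J}\frac{g_{a_j(\mu)}}{\tilde q}(Z'_{ij}),\qquad\Gamma_i=C_3\sum_{j\in J}(1+|Z'_{ij}|^2).$$

Apply (A-5) to each cluster in $S$ and each $j\in J$. This costs $c_1^{-L}$ per cluster. By (A-6), the cost is cancelled when the cluster's parameter is integrated over $\Theta$. We obtain

$$\mathbb E[N_S\mid\mathcal F]\le\exp\{-\delta L|S|+\Phi(Z')+\Psi(Z')\},\tag{A-7}$$

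where

$$\Phi(z)=\log\sum_\pi\Pi(\pi)W_0(\pi)\prod_{j\in J}M^\flat(z_{S,j}\mid\pi_S),$$

$$\Psi(Z')=\sum_{(i,j)\in S\times J}\zeta(Z'_{ij})+\sum_{i\in S}\log(1+\chi e^{\Gamma_i}).$$

The sum in $\Phi$ is over partitions in which $S$ is a union of clusters. If these have zero prior mass, then $N_S=0$ and there is nothing to prove for this $S$.

**Step 5: comparing the new columns with the old.** Condition on the entries outside $S\times J$. Because $M^\flat$ uses a compact set of parameters, $\Phi$ satisfies the hypothesis of Lemma A-2 with a fixed constant. So does $\Psi$, since $u\mapsto\log(1+\chi e^u)$ is 1-Lipschitz.

The arrays $Z'$ and $Z_{S\times J}$ have the same conditional law, and $\Phi(Z_{S\times J})\le\log\bar W$. Applying Lemma A-2 to both arrays gives

$$\Phi(Z')\le\log\bar W+Cn\sqrt L$$

outside an event of probability at most $4e^{-n}$.

By (A-6), $\log(1+\chi e^{\Gamma_i})\le\log2+|\Gamma_i-\mathbb E\Gamma_i|$, and the right side has mean at most $C\sqrt L$. Lemma A-2 therefore also gives

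$$\Psi(Z')\le\delta L|S|/2+Cn\sqrt L$$

outside an event of probability at most $2e^{-n}$.

Finally, $N_S\le e^n\,\mathbb E[N_S\mid\mathcal F]$ outside an event of probability at most $e^{-n}$. Combining these bounds with (A-7),

$$\mathbb P\Big(N_S>\bar W\exp\{-\delta L\epsilon n/2+Cn\sqrt L\}\Big)\le7e^{-n}.$$

There are at most $2^n$ sets $S$, and $7(2/e)^n\to0$. By (A-4), with probability tending to one,

$$\frac{\sum_{|S|\ge\epsilon n}N_S}{\int WU\,d\Pi}\le\exp\{-(\delta C_2/2-C)\,n\sqrt L\}.\tag{A-8}$$

Choose $C_2$ large. The left side is a posterior probability, so its expectation tends to zero, uniformly in $J$.

**Step 6: averaging over $J$.** On the event in Lemma A-4(ii), every $\xi$ with $|S(\xi)|\ge\epsilon n$ has at least $c_0d$ columns in $A_{\pi_{S(\xi)}}$. For large $d$, it is therefore counted on the left of (A-8) for a fraction at least $(c_0/2)^L$ of the sets $J$. Since $L$ is fixed, averaging over $J$ gives

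$$\mathbb E\,\Pi(|S(\xi)|\ge\epsilon n\mid D_n)\to0 .$$

This holds for both classes with $\sigma\le s$, which completes the proof. ∎

### A-5 Proof of Theorem 5.2

Fix $\Lambda\ge2$. Let $w_{x,z}$ be the posterior law of $\vartheta_{n+1}$ given $D_n$ and new covariates $(x,z)$. Let $s(x,z)$ be the mass it gives to $\Lambda$-flat kernels, and let $\bar w_{x,z}$ be its normalized restriction to them. By flatness, $\log(d\bar w_{x,z}/d\bar w_{0,z})$ is $2\Lambda$-Lipschitz in $x\in[0,1]$.

Write $f_n(\cdot\mid x,z)=f_1+f_2$, where $f_1$ is the contribution of the flat kernels. The ratio $f_2/(f_1+f_2)$, evaluated at a new observation, is the posterior probability given $D_{n+1}$ that $\theta_{n+1}$ is not flat. By exchangeability and Theorem A-5 with $n+1$ observations,

$$\epsilon_n:=\mathbb E\int k_0\,\frac{f_2}{f_1+f_2}\,dy\qquad\text{satisfies}\qquad\limsup_n\epsilon_n\le\frac C{\sqrt{\log\Lambda}}.\tag{A-9}$$

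**Part (ii).** Pointwise,

$$\min(f_1+f_2,k_0)\le\min(f_1/s,k_0)+k_0\frac{f_2}{f_1+f_2}.$$

Let $u_z(x)$ be the probability of $\{Y>0\}$ under the density $f_1/s$. Integrating the last display gives

$$\mathcal R_n\ge\mathbb E\|f_1/s-k_0\|-\epsilon_n\ge\mathbb E|u_Z(X)-u_0(X)|-\epsilon_n.\tag{A-10}$$

The function $u_z$ is the $\bar w_{x,z}$-average of functions that are monotone in $x$ and take values in $[0,1]$. Consider an interval of length at most $1/(2\Lambda)$ with left endpoint $x_0$. On it, the density $d\bar w_{x,z}/d\bar w_{x_0,z}$ is at most $e$ and has variation at most $e$. So $u_z$ has variation at most $2e$ on this interval.

At most $3\Lambda$ such intervals cover $[0,1]$, so $u_z\in\mathcal B_{17\Lambda}$. Since $X$ is independent of $(D_n,Z)$, part (ii) follows from (A-9) and (A-10) with $\Lambda=V/17$. For $V<34$ it is trivial after enlarging $C$.

**Part (i).** We first show that, for both families and every mixing law $w$,

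$$\Big\|\int k(\cdot\mid t,\tau_0)\,w(dt)-k(\cdot\mid t_*,\tau_0)\Big\|\ge c\int\min\{1,(t-t_*)^2\}\,w(dt),\tag{A-11}$$

uniformly for bounded $t_*$.

For the Poisson family, put $\lambda=e^t$ and $\lambda_*=e^{t_*}$, and take $h(y)=\mathbf 1\{y=0\}-2e^{-\lambda_*/2}2^{-y}$. Then

$$\mathbb E_th-\mathbb E_{t_*}h=(e^{-\lambda/2}-e^{-\lambda_*/2})^2.$$

For the Gaussian family, take $h(y)=-\exp\{-(y/\tau_0-t_*)^2/2\}$. Then

$$\mathbb E_th-\mathbb E_{t_*}h=2^{-1/2}\big(1-e^{-(t-t_*)^2/4}\big).$$

Both test functions are bounded, and both differences are at least $c\min\{1,(t-t_*)^2\}$. This proves (A-11).

Suppose $t_0(X)$ is not almost surely affine in $X$. Then

$$\gamma_0=\inf_{\ell\text{ affine}}\mathbb E\min\{1,(\ell(X)-t_0(X))^2\}>0 .$$

Otherwise a sequence of affine functions would converge to $t_0$ almost surely. It would converge at two distinct points, so its limit would be affine.

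Fix $D_n$ and $z$. In (A-11), keep only the flat kernels, use $\bar w_{x,z}\ge e^{-2\Lambda}\bar w_{0,z}$, and keep only those $x$ with $s(x,z)\ge\frac12$. Each $t_\vartheta(\cdot,z)$ is affine, so

$$\mathbb E_X\|f_n(\cdot\mid X,z)-k_0(\cdot\mid X)\|\ge c_\Lambda\big\{\gamma_0-\mathbb P_X\big(s(X,z)<\tfrac12\big)\big\},\qquad c_\Lambda=\tfrac c2e^{-2\Lambda}.$$

Now $1-s$ is the mean of $f_2/(f_1+f_2)$ under $f_n(\cdot\mid x,z)$. Hence $\mathbb E\{1-s(X,Z)\}\le\epsilon_n+\mathcal R_n$. Taking expectations and using Markov's inequality,

$$\mathcal R_n\ge c_\Lambda(\gamma_0-2\epsilon_n-2\mathcal R_n).$$

By (A-9), we can choose $\Lambda$ with $\limsup\epsilon_n\le\gamma_0/4$. Then

$$\liminf_n\mathcal R_n\ge\frac{c_\Lambda\gamma_0}{2(1+2c_\Lambda)}>0 .\qquad∎$$

### A-6 Proof of Theorem 5.3

The proof of Theorem 5.1 uses only that the slope variances are at most $v$, and it is unaffected by the truncation. Section A-5 uses the prior only through Theorem A-5 and exchangeability. It remains to prove Theorem A-5 for this model.

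Integrate out the response parameters. A cluster $B$ contributes

$$\det(I+\Sigma_B)^{-1/2}\ \mathbb E_\tau\Big[(2\pi\tau^2)^{-|B|/2}\exp\Big\{-\frac{Y_B^\top(I+\Sigma_B)^{-1}Y_B}{2\tau^2}\Big\}\Big],$$

where $\Sigma_B$ is the prior covariance matrix of its linear predictors. The expectation is at most $C^{|B|}$, because $\tau$ is bounded below. By Jensen's inequality it is at least $\exp\{-C\sum_{i\in B}(1+Y_i^2)\}$.

Fix $J$ with $|J|=L$. Let $\Sigma_B^0$ be the part of $\Sigma_B$ due to the spurious covariates outside $J$, and put

$$\Delta(\pi)=\prod_{B\in\pi}\det(I+\Sigma^0_B)^{-1/2}.$$

Both $\Sigma_B^0$ and $\Sigma_B-\Sigma_B^0$ are positive semidefinite. Using Hadamard's inequality in the last step,

$$1\le\frac{\det(I+\Sigma_B)}{\det(I+\Sigma_B^0)}\le\det(I+\Sigma_B-\Sigma_B^0)\le\prod_{i\in B}\Big(1+2v+v\sum_{j\in J}|Z_{ij}|^2\Big).$$

With probability tending to one, we also have $\sum_i|\log k_0(Y_i\mid X_i)|\le Cn$. Thus, with probability tending to one and simultaneously for all $\pi$, the integrated response likelihood ratio lies between

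$$\Delta(\pi)e^{-Cn\log(L+1)}\qquad\text{and}\qquad\Delta(\pi)e^{Cn}.$$

In Section A-4, delete the response factors from $U$ and multiply $W(\pi)$ by $\Delta(\pi)$. This changes posterior probabilities by a factor of at most $e^{Cn\sqrt L}$, which is absorbed by increasing $C_2$. The factor $\Delta$ depends only on columns outside $J$, so in Step 4 it becomes part of $W_0$. Step 2 may use any fixed $J$. The rest of the proof is unchanged. ∎

## References

Aizenman, M., Sims, R. and Starr, S. L. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Physical Review B* 68.

Chandra, N. K., Canale, A. and Dunson, D. B. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. *Journal of Machine Learning Research* 24.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory* 59.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics* 1.

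Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory* 39.

Hannah, L. A., Blei, D. M. and Powell, W. B. (2009). Dirichlet process mixtures of generalized linear models. arXiv:0909.5194. Published in *Journal of Machine Learning Research* 12 (2011).

Müller, P., Erkanli, A. and West, M. (1996). Bayesian curve fitting using multivariate normal mixtures. *Biometrika* 83.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory* 33.

Norets, A. and Pelenis, J. (2012). Bayesian modeling of joint and conditional distributions. *Journal of Econometrics* 168.

Romanov, E., Bendory, T. and Ordentlich, O. (2022). On the role of channel capacity in learning Gaussian mixture models. arXiv:2202.07707.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4.

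Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica* 4.

Shahbaba, B. and Neal, R. (2009). Nonlinear models using Dirichlet process mixtures. *Journal of Machine Learning Research* 10.

Shen, W. and Ghosal, S. (2016). Adaptive Bayesian density regression for high-dimensional data. *Bernoulli* 22.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Wade, S., Dunson, D. B., Petrone, S. and Trippa, L. (2014). Improving prediction from Dirichlet process mixtures via enrichment. *Journal of Machine Learning Research* 15.

Wade, S., Inácio, V. and Petrone, S. (2023). Bayesian dependent mixture models: a predictive comparison and survey. arXiv:2307.16298.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21.

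Xu, G., Liu, W. and Chen, B. (2016). A lossy source coding interpretation of Wyner's common information. *IEEE Transactions on Information Theory* 62.

Zhou, Y., Gu, Y. and Dunson, D. B. (2025). Bayesian latent class regression with interpretable binary profiles. arXiv:2503.17531.
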